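# Acceleration Without Aiming: The Complexity of Minimizing Reparameterized Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum cannot accelerate the minimization of general Polyak–Łojasiewicz (PL) functions. The usual remedy is to assume that the gradient aims toward a minimizer, which fails in a curved valley. We study instead functions $f=g\circ\Phi$, where $g$ is strongly convex and the change of variables $\Phi$ is unknown to the algorithm. Let $\kappa$ be the condition number, and let $K\le\kappa$ be the ratio between the size of the problem and the length over which $\Phi$ bends. If the Jacobian of $\Phi$ is Hölder continuous, with any positive exponent, we show that the deterministic first-order complexity is $\sqrt{\kappa K}$, up to factors $\kappa^{o(1)}$. Restarted Nesterov momentum attains this bound for Lipschitz Jacobians, and a nested momentum method attains it for every exponent. At exponent zero the result breaks down: maps arbitrarily close to the identity in the Lipschitz sense force a power of $\kappa$ larger than $1/2$, and bi-Lipschitz maps can force any power smaller than $1$.

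## 1 Introduction

On smooth strongly convex functions with condition number $\kappa$, Nesterov's momentum replaces the $\kappa$ iterations of gradient descent by $\sqrt\kappa$ [17]. Gradient descent keeps its guarantee under the much weaker PL inequality [19],
$$\|\nabla f(x)\|^2\ge 2\mu\,(f(x)-f^*),$$
but on this class no deterministic first-order method improves on it [21]. Some additional structure is therefore needed to explain acceleration on non-convex problems.

Most proposals compare the gradient with the straight line to a minimizer $x^*$. This is the case of strong quasar-convexity [9, 20], and of the *aiming condition* studied by Hermant [7],
$$\langle\nabla f(x),x-x^*\rangle\ge a\,\|\nabla f(x)\|\,\|x-x^*\|,\qquad a>0. \tag{1}$$
Hermant also gives a PL function that violates (1), and proposes such functions as a way to understand when momentum is ineffective. His example is a convex quadratic written in curved coordinates.

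This points to a basic question. The guarantee of gradient descent survives a bi-Lipschitz change of variables, as long as the function stays smooth. Condition (1) can be destroyed by a $C^\infty$ one. *Which changes of variables preserve acceleration, and at what cost?* We answer this question on the Hölder scale.

### 1.1 Contributions

Let $f=g\circ\Phi$ with $g$ strongly convex and $D\Phi$ Hölder of exponent $\alpha$. The algorithm observes only $f$ and $\nabla f$. The bending number $K$ is defined in (2).

**(1.)** In Section 3 we replace the aiming condition by an *aiming error*. It holds on our class and allows the descent direction to point away from the minimizer.

**(2.)** For $\alpha=1$, Nesterov's momentum with periodic restarts needs $O(\sqrt{\kappa K}\log(1/\varepsilon))$ gradients (Theorem 4.1).

**(3.)** For every $\alpha>0$, a nested momentum method attains the same bound up to a factor $\kappa^{o(1)}$ (Theorem 4.2 and Corollary 4.3). The power of $\kappa$ does not deteriorate as $\alpha$ decreases. If $g$ is only convex, the complexity is $\varepsilon^{-1/2-o(1)}$.

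**(4.)** We prove a matching lower bound for all $1\le K\le\kappa$, and show that acceleration degrades at $\alpha=0$ (Theorem 5.1 and Corollary 5.2). The hard instances are reparameterized quadratics.

### 1.2 Related Work on Aiming and Hidden Convexity

Nonlinear transformations of convex functions were analyzed for a second-order method in [18]. Fatkhullin, He and Hu [4] study gradient methods under this *hidden convexity*, with non-accelerated rates. To our knowledge, neither the square-root rate nor a lower bound beyond the convex one was known for unknown $\Phi$.

Aiming toward the closest minimizer [13, 5, 8] accommodates curved sets of minimizers. It does not cover a curved valley that leads to a single minimizer. Momentum along a valley that follows the flattest eigendirection of the Hessian is studied in [14]; we assume nothing on the shape of the spectrum. Our aiming error resembles a relative gradient error, for which [11] retains the accelerated rate when the error is of order $\kappa^{-1/2}$. Our method tolerates local errors of size $\kappa^{-o(1)}$.

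Several ingredients are borrowed. Each level of the nested method is a variant of the accelerated proximal scheme of Monteiro and Svaiter [15]. The restart analysis is in the spirit of [12], combined with the virial identity of mechanics. The lower bound uses zero-chains [17, 3], cut-offs of tail norms as in [1], an angle inequality of the type found in [6, 10], and Moser's deformation method [16].

## 2 Background

We write $f^*=\min f$, and $x^*$ for a minimizer. An *oracle call* returns $f(x)$ and $\nabla f(x)$. Norms are Euclidean norms or the associated operator norms.

### 2.1 Algorithms

Gradient descent is the iteration
$$x_{k+1}=x_k-\gamma\nabla f(x_k).\tag{GD}$$
We use Nesterov's method with momentum parameter one, started from $x_{-1}=x_0$:
$$y_k=x_k+(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\gamma\nabla f(y_k).\tag{NM}$$
*Restarting with period $n$* means running $n$ iterations, then starting again from the point of lowest value among $x_0,\dots,x_n$.

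### 2.2 Classical setting for acceleration

**Definition 2.1.** $\mathrm{LS}^L$ is the set of functions whose gradient is $L$-Lipschitz. $\mathrm{PL}^\mu$ is the set of functions satisfying the PL inequality with constant $\mu>0$. We write $\kappa=L/\mu$.

The first two rows of Table 1 recall the known complexities.

| Function class, within $\mathrm{LS}^L$ | GD | Upper bound | Lower bound |
|---|---|---|---|
| Strongly convex [17] | $\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $\mathrm{PL}^\mu$ [19, 21] | $\kappa$ | $\kappa$ | $\kappa$ |
| $\mathrm{HC}^{1,H}_\mu$ | $\kappa$ | $\sqrt{\kappa K}$ | $\sqrt\kappa\,K^{1/2-\eta}$ |
| $\mathrm{HC}^{\alpha,H}_\mu$, $0<\alpha<1$ | $\kappa$ | $\kappa^{o(1)}\sqrt{\kappa K}$ | $\sqrt\kappa\,K^{1/2-\eta}$ |
| $\mathrm{HC}^{0,H}_\mu$, $H$ a large constant | $\kappa$ | $\kappa$ | $\kappa^{1-\eta}$ |

*Table 1: Oracle calls needed to divide $f-f^*$ by a constant. Here $K\le\kappa$, and $\eta>0$ is arbitrary. Constants, including $H$ in the last row, may depend on $\alpha$ and $\eta$.*

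### 2.3 Relaxed setting

**Definition 2.2.** Let $\alpha\in[0,1]$ and $H,\mu\ge0$. The class $\mathrm{HC}^{\alpha,H}_\mu$ consists of the functions $f=g\circ\Phi$, where $g$ is differentiable and $\mu$-strongly convex (convex if $\mu=0$), and $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^d$ with
$$\|D\Phi(x)^{-1}\|\le1,\qquad \|D\Phi(x)-D\Phi(y)\|\le H\|x-y\|^\alpha\qquad\text{for all }x,y.$$

The first inequality is a normalization, obtained by rescaling $\Phi$ and $g$. For $\alpha,\mu>0$ and $\Delta\ge f(x_0)-f^*$, we set
$$R=\sqrt{2\Delta/\mu},\qquad K=1+H^{1/\alpha}R.\tag{2}$$
The initial sublevel set lies within distance $R$ of the minimizer, and $H^{-1/\alpha}$ is the length over which the Jacobian can change by one unit.

## 3 Aiming Error as an Alternative to the Aiming Condition

**Definition 3.1.** $\mathrm{AE}^{\alpha,H}$ is the set of $C^1$ functions such that, for all $x,y$,
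$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-H\|\nabla f(x)\|\,\|y-x\|^{1+\alpha}.\tag{3}$$

At distance $r$, the convexity inequality holds up to an error $Hr^\alpha$ in the cosine between $\nabla f(x)$ and $y-x$. Once $Hr^\alpha\ge1$, this gives no directional information.

**Lemma 3.2.** $\mathrm{HC}^{\alpha,H}_\mu\subset\mathrm{AE}^{\alpha,H}$. If $\mu>0$, also $\mathrm{HC}^{\alpha,H}_\mu\subset\mathrm{PL}^\mu$.

*Proof.* We have $\nabla f(x)=D\Phi(x)^\top\nabla g(\Phi(x))$, hence $\|\nabla g(\Phi(x))\|\le\|\nabla f(x)\|$. The PL inequality of $g$ therefore passes to $f$. Next, convexity gives
$$f(y)-f(x)\ge\langle\nabla g(\Phi(x)),\Phi(y)-\Phi(x)\rangle,$$
and $\Phi(y)-\Phi(x)$ is within $H\|y-x\|^{1+\alpha}$ of $D\Phi(x)(y-x)$. This proves (3). ∎

The same proof applies to over-parameterized maps $\Phi:\mathbb R^d\to\mathbb R^{d'}$ with $D\Phi\,D\Phi^\top\succeq I$.

**An example with negative aiming.** The function considered in [7] is
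$$F_\nu(x,y)=\tfrac12(y-\sin x)^2+\tfrac\nu2x^2 .$$
At $(\pi,-1)$, the left side of (1) equals $1-\pi+\nu\pi^2$, which is negative for $\nu\le1/5$. So $F_\nu$ is not quasar-convex and satisfies no aiming condition.

Fix a box containing this point and the origin. Let $\Phi$ be the time-one flow of the field $(0,-\sin x)$, cut off smoothly far from the box. On the box, $F_\nu=g_\nu\circ\Phi$ with $g_\nu(u,v)=\frac\nu2u^2+\frac12v^2$. After normalization, $g_\nu\circ\Phi\in\mathrm{LS}^L\cap\mathrm{HC}^{1,H}_\mu$, where $L$, $H$ and $\mu/\nu$ do not depend on $\nu\le1$.

## 4 Acceleration under a Change of Variables

### 4.1 Lipschitz Jacobian: Nesterov's Momentum Suffices

**Theorem 4.1.** Let $f\in\mathrm{LS}^L\cap\mathrm{HC}^{1,H}_\mu$ with $\mu>0$ and $K\le\kappa$. Run (NM) with $\gamma=1/(2L)$ and restart period $n=\lceil\sqrt{\kappa/K}\rceil$. Each period multiplies $f-f^*$ by at most $1-1/(400K)$. For $\varepsilon\le1/2$, the gap $\varepsilon\Delta$ is thus reached after $O(\sqrt{\kappa K}\log(1/\varepsilon))$ oracle calls.

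The proof is in Appendix A. It replaces $x-x^*$ by the field $D\Phi(x)^{-1}(\Phi(x)-\Phi(x^*))$, which follows the valley.

In the example of Section 3, the guarantee of (GD) is $O(\nu^{-1})$. Theorem 4.1 gives $O(\nu^{-1/2})$ from a fixed point of the valley floor, and $O(\nu^{-3/4})$ from any fixed point.

### 4.2 Hölder Jacobian: Nested Momentum

The previous argument needs a Lipschitz field, so it does not apply when $\alpha<1$. The error in (3) is proportional to the gradient norm, and a momentum loop visits points where this norm is much larger than the slope of the valley. We therefore apply momentum to *implicit* steps, whose endpoints have small gradients. These steps are computed in the same way, recursively.

**The algorithm.** Fix an integer $J\ge1$ and a real $m\ge4$. For $0\le j\le J$, set
$$\lambda=\frac1m,\qquad \sigma_j=\frac{4^{j-J}}8,\qquad h_j=\frac{m^j\sigma_0}{2L},\qquad n=2+\Big\lfloor\sqrt{2m}\,\log\frac{128m^2}{\sigma_0^2}\Big\rfloor .$$
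Let $A_0=0$, and let $A_{i+1}>A_i$ solve $(A_{i+1}-A_i)^2=\frac\lambda2A_{i+1}(1+A_{i+1})$. Put
$$\eta_i=1-\frac{A_i}{(1-\lambda/2)A_{i+1}},\qquad \eta_i'=\frac{A_{i+1}-A_i}{1+A_{i+1}}.$$

Define $\mathrm{Step}_0(y)=y-h_0\nabla f(y)$. For $j\ge1$, the routine $\mathrm{Step}_j(y)$ starts from $x_0=z_0=y$ and iterates
$$\begin{cases}w_i=x_i+\eta_i(z_i-x_i),\\ x_{i+1}=\mathrm{Step}_{j-1}\big((1-\lambda)w_i+\lambda y\big),\\ z_{i+1}=z_i+\eta_i'(y-z_i)-\eta_i'h_j\nabla f(x_{i+1}).\end{cases}\tag{NNM}$$
It returns the first $x\in\{x_1,\dots,x_n\}$ that satisfies
$$\|x-y+h_j\nabla f(x)\|\le\sigma_jh_j\|\nabla f(x)\|,\tag{4}$$
or $x_n$ if there is none. The outer loop replaces its current point $y$ by the point of lowest value among $\mathrm{Step}_0(y),\dots,\mathrm{Step}_J(y)$.

**Theorem 4.2.** Let $f\in\mathrm{LS}^L\cap\mathrm{AE}^{\alpha,H}$ with $\alpha\in(0,1]$. Suppose that $f(x_0)\le c+\Delta$, and that $\|\nabla f(x)\|\ge s>0$ whenever $c<f(x)\le f(x_0)$. Let
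$$Q\ge\max\{16,\,L\Delta/s^2\},\qquad 1+H^{1/\alpha}\Delta/s\le K'\le Q.$$
With $J=\lceil\sqrt{\log Q/\log\log Q}\,\rceil$ and $m=4(Q/K')^{1/J}$, the method reaches $\{f\le c\}$ within
$$\sqrt{QK'}\;\Gamma_\alpha(Q),\qquad \Gamma_\alpha(Q):=\exp\Big(\frac C\alpha\sqrt{\log Q\,\log\log Q}\Big)=Q^{o(1)},$$
oracle calls, where $C$ is an absolute constant.

The proof is in Appendix B. With $\gamma=1/L$, (GD) needs at most $2Q+1$ calls, so the same bound is also available when $K'>Q$.

**Corollary 4.3.** Let $f\in\mathrm{LS}^L$ and $\alpha\in(0,1]$.

(i) Suppose $f\in\mathrm{PL}^\mu\cap\mathrm{AE}^{\alpha,H}$, for instance $f\in\mathrm{HC}^{\alpha,H}_\mu$, and $\kappa\ge16$. For $\varepsilon\le1/2$, the gap $\varepsilon\Delta$ is reached after
$$O\Big(\Gamma_\alpha(\kappa)\sqrt\kappa\,\big(\sqrt K+\log(1/\varepsilon)\big)\Big)\ \text{ oracle calls.}$$

(ii) Suppose $f\in\mathrm{HC}^{\alpha,H}_0$, and $\|\Phi(x)-\Phi(x^*)\|\le R$ on the initial sublevel set. Then the gap $\varepsilon$ is reached after $(1+H^{1/\alpha}R)^{1/2}\,(LR^2/\varepsilon)^{1/2+o(1)}$ oracle calls, as $LR^2/\varepsilon\to\infty$.

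*Proof.* We halve an upper bound $\Delta_i=2^{-i}\Delta_0$ on the gap repeatedly, using Theorem 4.2 with $c=f^*+\Delta_i/2$.

(i) Take $\Delta_0=\Delta$. Stage $i$ has $s^2=\mu\Delta_i$, $Q=\kappa$ and $K'=1+2^{-i/2}H^{1/\alpha}R$. Sum the costs.

(ii) Convexity of $g$ gives $f-f^*\le R\|\nabla f\|$ on the sublevel set. Since $\|\nabla f\|^2\le2L(f-f^*)$, we can take $\Delta_0=2LR^2$. Stage $i$ has $s=\Delta_i/(2R)$, $Q=\max\{16,2^i\}$ and $K'=1+H^{1/\alpha}R$. The costs grow geometrically. ∎

**Comparison of the complexities.** The bound $\sqrt{\kappa K}$ is the geometric mean of $\kappa$ and $K$. Up to the factor $\Gamma_\alpha$, it improves on (GD) whenever $K\ll\kappa$, whatever the sign of the aiming constant. For $\alpha=1$, the negative curvature on the sublevel set is of order $H\sqrt{L\Delta}$ at most. Rates for weakly convex functions [2] would then lead to $\kappa^{3/4}\sqrt K$.

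## 5 Lower Bounds: The Cost of Bending

A *span method* is a possibly randomized method whose queries and output lie in $x_0$ plus the span of the past gradients.

**Theorem 5.1.** Let $\theta\in(0,\pi/2)$ and $p=\frac{\pi}{2(\pi-\theta)}\in(\frac12,1)$. There are constants $C_\theta$ and $\delta_\theta$, with $\delta_\theta=O(\theta)$ as $\theta\to0$, such that the following holds.

For all $1\le K\le\kappa$, and every deterministic method or span method started at $x_0=0$, there are a dimension $d$ and a function $f=g\circ\Phi\in\mathrm{LS}^L$ such that:

(i) $g$ is a $\mu$-strongly convex quadratic, and $L/\mu\le C_\theta\kappa$;

(ii) $\Phi$ is a $C^\infty$ diffeomorphism, $\|D\Phi^{\pm1}-I\|\le\delta_\theta$, and $\|D^2\Phi\|\le C_\theta K/R$, where $R=\sqrt{2(f(0)-f^*)/\mu}$;

(iii) after at most $\sqrt\kappa\,K^{p-1/2}$ oracle calls, the output satisfies $f(x)-f^*\ge(f(0)-f^*)/64$.

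The proof is in Appendix C. It starts from a discrete fractional Laplacian, whose gradient always makes an angle at most $\theta$ with the coordinates discovered so far and the next one. The map $\Phi$ hides the rest of the gradient.

**Corollary 5.2.** Consider the worst-case number of oracle calls that the best deterministic method needs to divide the gap by more than $64$, in arbitrary dimension.

(i) Fix $\alpha\in(0,1]$. On $\mathrm{LS}^L\cap\mathrm{HC}^{\alpha,H}_\mu$, this number is $\sqrt{\kappa K}\,\kappa^{\pm o(1)}$ as $\kappa\to\infty$, uniformly over $1\le K\le\kappa$.

(ii) On $\mathrm{LS}^L\cap\mathrm{HC}^{0,H}_\mu$ with $H>0$ fixed, it is $\Omega(\kappa^{p(H)})$. Here $p(H)>1/2$ for every $H>0$, and $p(H)\to1$ as $H\to\infty$.

*Proof.* Multiplying $\Phi$ by $1+\delta_\theta$ gives the normalization of Definition 2.2, and changes $\mu$ and $R$ by constant factors.

(i) Theorem 5.1(ii) gives, with a constant depending on $\theta$,
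$$\|D\Phi(x)-D\Phi(y)\|\le C\min\{1,K\|x-y\|/R\}\le C\,(K\|x-y\|/R)^\alpha.$$
Apply the theorem with $\kappa$ and $K$ divided by a suitable constant, and with $\theta$ close to $\pi/2$. If $K$ is smaller than that constant, use the convex lower bound [17]. The upper bound is Corollary 4.3(i).

(ii) Take $K=\kappa$. The oscillation of the normalized Jacobian is at most $2\delta_\theta(1+\delta_\theta)$, which is finite for every $\theta$ and tends to $0$ with $\theta$. ∎

**Discussion.** For a bounded bending number, the optimal power of $\kappa$ is $1/2$ for every $\alpha>0$. For $\alpha=0$, it exceeds $1/2$ as soon as $H>0$. We do not determine the exact power at $\alpha=0$, nor what happens for a Jacobian that is merely continuous. We also do not know whether $\Gamma_\alpha$ can be removed for $\alpha<1$. Our methods use bounds on the problem constants, and the lower bound does not cover randomized methods that leave the span of the gradients.

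## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.
3. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
4. I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
5. K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395.
6. H. Helson, G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 1960.
7. J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.
8. J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre. Continuized Nesterov acceleration for non-convex optimization. arXiv:2512.16533.
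9. O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.
10. T. Kato. Fractional powers of dissipative operators. *J. Math. Soc. Japan*, 1961.
11. N. Kornilov et al. Intermediate gradient methods with relative inexactness. arXiv:2310.00506.
12. H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.
13. C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601.
14. M. Lu, Z. Bian, K. Wen, B. Wu, S. Chen, T. Wang, Z. Li. Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957.
15. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
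16. J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 1965.
17. Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
18. Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
19. B. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 1963.
20. J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*, 2023.
21. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

## A Proof of Theorem 4.1

Consider one period. Let $F=f-f^*$, $F_0=F(x_0)\in(0,\Delta]$ and $R_0=\sqrt{2F_0/\mu}$, so that $\gamma F_0=R_0^2/(4\kappa)$. Write $v_k=x_k-x_{k-1}$ and $g_k=\nabla f(y_k)$, so that $v_{k+1}=v_k-\gamma g_k$.

Set $c=1/20$ and $\bar v=cR_0/\sqrt{\kappa K}$. Since $n\le2\sqrt{\kappa/K}$ and $HR_0\le K-1$,
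$$n\bar v\le2cR_0/K,\qquad Hn\bar v\le2c,\qquad H\bar v\le c.$$

**Case 1: the speed exceeds $\bar v$.** Smoothness and (3) give
$$F(x_{k+1})\le F(y_k)-\tfrac34\gamma\|g_k\|^2,\qquad F(y_k)\le F(x_k)+\langle g_k,v_k\rangle+H\|g_k\|\|v_k\|^2.$$
The energy $E_k=F(x_k)+\|v_k\|^2/(2\gamma)$ therefore satisfies
$$E_{k+1}-E_k\le-\tfrac\gamma4\|g_k\|^2+H\|g_k\|\|v_k\|^2\le H^2\|v_k\|^4/\gamma .$$
At the first $k\le n$ with $\|v_k\|>\bar v$, we obtain
$$F(x_k)\le F_0-\frac{\bar v^2}{2\gamma}+\frac{nH^2\bar v^4}\gamma\le F_0-\frac{\bar v^2}{4\gamma}=\Big(1-\frac{c^2}K\Big)F_0.$$

**Case 2: $\|v_k\|\le\bar v$ for all $k\le n$.** Let $X(x)=D\Phi(x)^{-1}(\Phi(x)-\Phi(x^*))$. Convexity of $g$ gives $\langle\nabla f,X\rangle\ge F$, and strong convexity gives $\|X(x_0)\|\le R_0$. The identity
$$D\Phi(y)\big(X(y)-X(x)-(y-x)\big)=\Phi(y)-\Phi(x)-D\Phi(y)(y-x)+\big(D\Phi(x)-D\Phi(y)\big)X(x)$$
shows that
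$$\|X(y)-X(x)\|\le\big(1+H\|y-x\|+H\|X(x)\|\big)\|y-x\|.$$

Let $X_k=X(y_k)$ for $k<n$. From $\|y_k-x_0\|\le n\bar v$ we get $\|X_k\|\le2R_0$. From $\|y_k-y_{k-1}\|\le3\bar v$ we then get $\|X_k-X_{k-1}\|\le6K\bar v$. Summation by parts, with $v_0=0$, yields
$$\gamma\sum_{k<n}F(y_k)\le\sum_{k<n}\langle v_k-v_{k+1},X_k\rangle=\sum_{k=1}^{n-1}\langle v_k,X_k-X_{k-1}\rangle-\langle v_n,X_{n-1}\rangle\le6nK\bar v^2+2R_0\bar v.$$
Dividing by $n\gamma F_0$, we find $k<n$ with $F(x_{k+1})\le F(y_k)\le(24c^2+8c)F_0\le F_0/2$. ∎

## B Proof of Theorem 4.2

Set
$$\delta=\lambda\sigma_0^2/400,\qquad r_j=400^{-j}(\delta/H)^{1/\alpha}.$$
For $\|y-x\|\le r_0$, the last term of (3) is at most $\delta\|\nabla f(x)\|\|y-x\|$ in absolute value. We measure the length of an implicit step by
$$\rho(y,h)=\min_u\big(\|u-y\|+h\|\nabla f(u)\|\big).$$
This quantity is $1$-Lipschitz in $y$ and nondecreasing in $h$, and $\rho(y,mh)\le m\rho(y,h)$.

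### B.1 Implicit steps

**Proposition B.1.** If $\rho(y,h_j)\le r_j$, then $x=\mathrm{Step}_j(y)$ satisfies (4) and $\|x-y\|\le3\rho(y,h_j)$.

*Proof.* Let $j=0$. Since $Lh_0=\sigma_0/2$, we have
$$\|\nabla f(x)-\nabla f(y)\|\le\tfrac{\sigma_0}2\|\nabla f(y)\|\le\sigma_0\|\nabla f(x)\|,$$
which is (4). Moreover $\|x-y\|\le h_0\|\nabla f(u)\|+Lh_0\|u-y\|$ for every $u$.

Let $j\ge1$, and assume the claim at level $j-1$. By translating and multiplying $f$ by $h_j$, we may suppose $y=0$ and $h_j=1$, so that $h_{j-1}=\lambda$. Write $\sigma=\sigma_{j-1}$ and $\rho=\rho(0,1)$, and let $u$ attain this minimum. If $\rho=0$, every call returns $0$, so assume $\rho>0$.

Put $F=f+\frac12\|\cdot\|^2$. For $\|x'-x\|\le400\rho\le r_0$,
$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac12\|x'-x\|^2-\delta\|\nabla f(x)\|\|x'-x\|.\tag{5}$$
The stopping test reads $\|\nabla F(x)\|\le4\sigma\|\nabla f(x)\|$.

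**Step 1 (a stationary point).** Both $\|\nabla F(u)\|$ and $\|\nabla f(u)\|$ are at most $\rho$. By (5), $F>F(u)$ on the sphere of radius $3\rho$ around $u$. Hence there is a point $\bar x$ with $\nabla F(\bar x)=0$ and $\|\nabla f(\bar x)\|=\|\bar x\|\le4\rho$. Applying (5) at $\bar x$,
$$F(x)-F(\bar x)\ge-8\delta^2\rho^2\qquad\text{if }\|x-\bar x\|\le400\rho.\tag{6}$$

We show by induction on $i$ that, as long as the routine has not stopped,
$$\|x_i-\bar x\|\le64\rho,\qquad\|z_i-\bar x\|\le4\rho.\tag{7}$$
This holds for $i=0$. Assume it up to index $i$.

**Step 2 (the inner call).** Write $b=A_{i+1}-A_i$ and $b'=(1-\eta_i')b$. The definition of $A_{i+1}$ gives
$$A_i+b'=(1-\lambda/2)A_{i+1},\qquad w_i=\frac{A_ix_i+b'z_i}{A_i+b'}.$$
So $\|w_i\|\le68\rho$ and $\rho((1-\lambda)w_i,\lambda)\le69\rho\le r_{j-1}$. The claim at level $j-1$ applies and gives $\|x_{i+1}\|\le275\rho$. In particular, (5) holds between $x_{i+1}$ and each of $x_i$, $\bar x$ and $u$.

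With $G_{i+1}=\nabla F(x_{i+1})$, condition (4) at level $j-1$ becomes
$$(1-\lambda)(x_{i+1}-w_i)=\xi-\lambda G_{i+1},\qquad\|\xi\|\le\sigma\lambda\|\nabla f(x_{i+1})\|.$$

Suppose the test fails at $x_{i+1}$, and abbreviate $G=G_{i+1}$. Then $\|\nabla f(x_{i+1})\|\le\|G\|/(4\sigma)$, so $\|\xi\|\le\lambda\|G\|/4$. Also $\rho\le\|x_{i+1}\|+\|\nabla f(x_{i+1})\|\le\|G\|+2\|\nabla f(x_{i+1})\|$. Consequently,
$$(1-\lambda)\langle G,x_{i+1}-w_i\rangle\le-\tfrac34\lambda\|G\|^2,\qquad\|x_{i+1}-w_i\|\le2\lambda\|G\|,\qquad\sigma\rho\le\|G\|.\tag{8}$$
The error term of (5) at $x_{i+1}$ is thus at most
$$400\delta\rho\,\|\nabla f(x_{i+1})\|\le100\,\delta\|G\|^2/\sigma^2\le\lambda\|G\|^2/4.$$

**Step 3 (Lyapunov inequality).** Let
$$E_i=A_i\big(F(x_i)-F(\bar x)\big)+\tfrac{1+A_i}2\|z_i-\bar x\|^2,$$
so that $E_0\le8\rho^2$. We have $z_{i+1}=(1-\eta_i')z_i+\eta_i'x_{i+1}-\eta_i'G$. Expanding the square and using convexity of $\|\cdot\|^2$,
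$$\tfrac{1+A_{i+1}}2\|z_{i+1}-\bar x\|^2\le\tfrac{1+A_i}2\|z_i-\bar x\|^2+\tfrac b2\|x_{i+1}-\bar x\|^2+b\langle G,\bar x-x_{i+1}\rangle+b'\langle G,x_{i+1}-z_i\rangle+\tfrac\lambda4A_{i+1}\|G\|^2.$$
Now use (5) at $x_{i+1}$ twice: toward $\bar x$ with weight $b$, and toward $x_i$ with weight $A_i$. This gives
$$E_{i+1}-E_i\le(A_i+b')\langle G,x_{i+1}-w_i\rangle+\tfrac\lambda2A_{i+1}\|G\|^2\le-\tfrac\lambda4A_{i+1}\|G\|^2,$$
where the last inequality follows from (8).

We sum these inequalities and use (6), noting that $8\delta^2\rho^2\le\lambda\|G\|^2/8$:
$$\tfrac12\|z_{i+1}-\bar x\|^2+\tfrac\lambda8\sum_{l=1}^{i+1}A_l\|G_l\|^2\le8\rho^2.\tag{9}$$
This proves the bound on $z_{i+1}$ in (7).

The recursion for $A_l$ gives $\sqrt{A_{l+1}}-\sqrt{A_l}\ge\sqrt{\lambda/8}$, hence $A_l\ge\lambda l^2/8$ and $\sum_{l\ge1}\lambda/A_l\le14$. By Cauchy–Schwarz and (9), $\sum_{l\le i+1}\lambda\|G_l\|\le30\rho$. By (8),
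$$\|x_{l+1}-\bar x\|\le\max\{\|x_l-\bar x\|,4\rho\}+2\lambda\|G_{l+1}\|\qquad(l\le i).$$
Hence $\|x_{i+1}-\bar x\|\le64\rho$, and the induction is complete.

**Step 4 (termination).** If the test fails at $x_1,\dots,x_i$, then (8) and (9) give $A_i\le64/(\lambda\sigma^2)$. On the other hand, $A_1\ge\lambda/2$ and $A_l\le(1-\sqrt{\lambda/2})A_{l+1}$. It follows that
$$i\le1+\sqrt{2m}\log(128m^2/\sigma_0^2)<n.$$
The routine therefore returns a point $x$ satisfying (4), and $\|\nabla f(x)\|\le\frac87\|x\|$. Adding the two inequalities (5) between $x$ and $u$ gives
$$\|x-u\|\le\|\nabla F(x)\|+\|\nabla F(u)\|+\delta\big(\|\nabla f(x)\|+\|\nabla f(u)\|\big).$$
Hence $\|x\|\le2\rho+\frac14\|\nabla f(x)\|\le2\rho+\frac27\|x\|$, and $\|x\|\le3\rho$. ∎

### B.2 The outer loop

The values of the outer iterates do not increase, because $\mathrm{Step}_0$ is a descent step. Let $y$ be an outer iterate with $f(y)>c$. We claim that the next one either lies in $\{f\le c\}$, or decreases $f$ by at least
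$$\min\{h_Js^2/2,\ sr_J/(6m)\}.$$

If $\rho(y,h_0)>r_J$, then $h_0\|\nabla f(y)\|>r_J$, and $\mathrm{Step}_0$ decreases $f$ by at least $sr_J/2$.

Otherwise, let $j\le J$ be the largest index with $\rho(y,h_j)\le r_J$, and let $x=\mathrm{Step}_j(y)$. By Proposition B.1, $\|x-y\|\le r_0$ and (4) holds. Then (3) gives
$$f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle-\delta\|\nabla f(x)\|\|y-x\|\ge\tfrac12h_j\|\nabla f(x)\|^2.$$
If $f(x)>c$, we have $\|\nabla f(x)\|\ge s$, which settles the case $j=J$. If $j<J$, then (4) also gives $3h_j\|\nabla f(x)\|\ge\rho(y,h_j)>r_J/m$. The claim follows.

Since $m^J\sigma_0=Q/(8K')$, the number of outer iterations is at most
$$1+\frac{2\Delta}{h_Js^2}+\frac{6m\Delta}{sr_J}\le\big(33+6m\,400^J\delta^{-1/\alpha}\big)K'.$$
Each of them costs at most $\sum_{j\le J}2n^j\le4n^J$ oracle calls.

Let $\ell=\log Q$. The quantities $J\log\ell$, $\log m$ and $\log(1/\delta)$ are all $O(\sqrt{\ell\log\ell})$. Moreover $n=O(\ell\sqrt m)$, so
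$$n^J\le\sqrt{Q/K'}\,\exp\big(O(\sqrt{\ell\log\ell})\big).$$
Multiplying the two bounds proves the theorem. ∎

## C Proof of Theorem 5.1

Let $N=2\lceil K^p\rceil$, $w=\lceil\sqrt{\kappa/K}\rceil$ and $\mu_0=N^{-1/p}\ge1/(16K)$. Let $E_l\subset\mathbb R^N$ be the span of the first $l$ coordinates, and $\Pi_l$ the orthogonal projection onto it.

Below, $C$ and the constants implied by $\asymp$ depend only on $\theta$. They are absolute for $\theta\le\pi/3$. They do not depend on the parameter $\omega$ introduced in Section C.2.

### C.1 A quadratic with an angle property

Let $S$ be the shift on $\mathbb R^N$, with $Se_i=e_{i+1}$ and $Se_N=0$. Let $c(z)=1-(1-1/N)z$. Powers of $c(S)$ are defined by Taylor series. They are lower triangular, and their norm is at most the supremum of the corresponding power of $|c|$ on the unit disc. Set
$$B=c(S)^{1-\theta/\pi},\qquad q(x)=\tfrac12\|B^\top x-c(S)^{-1}e_1\|^2.$$
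The minimum of $q$ is $0$, and its Hessian $M=BB^\top$ satisfies $\mu_0I\preceq M\preceq4I$.

The coordinates of $c(S)^{-1}e_1$ are $(1-1/N)^{i-1}\in[\frac14,1]$, and $B^\top$ preserves each $E_l$. Hence
$$q(0)\le N/2,\qquad q\ge N/64\ \text{ on }E_{N/2}.\tag{10}$$

**Lemma C.1.** If $x\in E_{l-1}$, then $\|\Pi_l\nabla q(x)\|\ge\cos\theta\,\|\nabla q(x)\|$.

*Proof.* We have $\nabla q(x)=c(S)^{-\theta/\pi}u$, with $u=c(S)B^\top x-e_1\in E_l$. Identify $u$ with a polynomial $U$ of degree less than $l$. Then $\nabla q(x)$ consists of the first $N$ Taylor coefficients of $V=c^{-\theta/\pi}U$.

On the unit circle, $\tilde V=\bar c^{\,-\theta/\pi}U$ has only frequencies less than $l$, and $|\tilde V|=|V|$. Since $|\arg c|<\pi/2$, we have $\operatorname{Re}(V\overline{\tilde V})\ge\cos\theta\,|V|^2$. Integrating and using Cauchy–Schwarz, the first $l$ coefficients of $V$ have norm at least $\cos\theta\,\|V\|_{L^2}$. Finally, $\|V\|_{L^2}\ge\|\nabla q(x)\|$. ∎

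### C.2 Hiding the tail of the gradient

We double the variables, writing $\zeta=(x,x')\in\mathbb R^{2N}$, and let $G=\|\nabla q(x)\|$.

Let $\omega_1=\frac14\min\{\cos\theta,\frac12\}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[1,\infty)$, and satisfies $|r\chi'(r)|\le\omega_1$. Such a function exists because $\int_0^1dr/r$ diverges. Let $\omega=\theta/C_0$ with $C_0$ a large constant, and let $t_{\min}=\omega\sqrt{\mu_0N}/30$.

For $2\le i\le N$, put
$$\tau_i^2=\sum_{j\ge i-1}x_j'^2+\sum_{j\ge i}x_j^2.$$
For $t\in2^{\mathbb Z}$ with $t\ge t_{\min}$, define $P_t(\zeta)\in\mathbb R^N$ by
$$(P_t)_1=x_1,\qquad(P_t)_i=\chi(\tau_i/t)\,x_i\quad(i\ge2).$$
For $t<t_{\min}$, let $P_t(\zeta)=x$.

Write $Z_t=P_t-x$. The $i$-th coordinate of $Z_t$ and all its derivatives vanish unless $\tau_i<t$. The corresponding coordinates $x_i$ form a vector of norm at most $t$. The product rule therefore gives
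$$\|Z_t\|\le t,\qquad\|D^jZ_t\|\le Ct^{1-j}\quad(1\le j\le3).$$

Fix a smooth $\psi\ge0$, supported in $[\frac14,4]$ and equal to $1$ on $[\frac12,3]$. Let $\psi_t=\psi\big(\omega\|\nabla q(P_t)\|/t\big)$, and call $t$ *active* at $\zeta$ if $\zeta\in\operatorname{supp}\psi_t$. The argument of $\psi$ is within $4\omega\le1/8$ of $\omega G/t$. So active scales satisfy $\omega G/5\le t\le8\omega G$, and $\sum_t\psi_t\ge1$ when $G>0$.

The weights $\pi_t=\psi_t/\sum_{t'}\psi_{t'}$ satisfy $\|D^j\pi_t\|\le C\omega t^{-j}$ for $1\le j\le3$. Define
$$e=\sum_t\pi_t\,\big(q(P_t)-q(x)\big),\qquad f_s=q(x)+\frac{\|x-x'\|^2}{2\omega}+s\,e\quad(0\le s\le1).$$
The function $e$ vanishes where $G$ is small, so it extends by zero to a $C^\infty$ function.

**Lemma C.2.** We have $|e|\le q/2$ and $\|\nabla^2e\|\le C/\omega$. Moreover, $f_1=f_0\circ\Phi_0$ for a $C^\infty$ diffeomorphism $\Phi_0$ with
$$\|D\Phi_0^{\pm1}-I\|\le C\theta,\qquad\|D^2\Phi_0\|\le C/t_{\min}.$$

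*Proof.* Fix $\zeta$ with $G>0$. Let $t\asymp\omega G$ be the largest active scale, and write $\mathcal N=\|\nabla f_s(\zeta)\|$.

If $t<t_{\min}$, or if no $\tau_i$ is less than $t$, then $e$ and its derivatives vanish at $\zeta$, and $\mathcal N\ge G/\sqrt2$. Otherwise, let $l+1$ be the first index with $\tau_{l+1}<t$. Put $b=\|(I-\Pi_l)\nabla q(x)\|+t\le2G$.

**Step 1 (size of the correction).** For every active $t'$, the map $Z=Z_{t'}$ and its derivatives at $\zeta$ take values in $E_l^\perp$. Since $q(P_{t'})-q(x)=\langle\nabla q(x),Z\rangle+\frac12\langle Z,MZ\rangle$, we obtain
$$\|D^je\|\le Cb\,t^{1-j}\qquad(0\le j\le3).\tag{11}$$
In particular $\|\nabla^2e\|\le C/\omega$. Also $|e|\le C\omega G^2\le q/2$, because $G^2\le8q$.

**Step 2 (the gradient stays large).** Call $x_1,\dots,x_l,x_1',\dots,x_l'$ the *head* coordinates. The only partial derivative of $Z$ in these coordinates that can be nonzero at $\zeta$ is $\partial Z_{l+1}/\partial x_l'$. It is bounded by $\sup_r|r\chi'(r)|\le\omega_1$.

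The gradient of $q(P_{t'})-q(x)$ is $(MZ,0)+DZ^\top(\nabla q(x)+MZ)$. The derivatives of the weights contribute at most $C\omega b$ to $\nabla e$. So the head of $\nabla e$ has norm at most $(\omega_1+C\omega)G$, and the head of $\nabla f_0$ has norm at most
$$\mathcal N':=\mathcal N+(\omega_1+C\omega)G.$$

From the form of $f_0$, it follows that $\|\Pi_l\nabla q(x)\|\le\sqrt2\,\mathcal N'$ and $|x_l-x_l'|\le\omega\mathcal N'$. Since $\tau_{l+1}<t$,
$$\|x-\Pi_{l-1}x\|\le\omega\mathcal N'+2t\le C\omega(\mathcal N+G).$$
We apply Lemma C.1 at $\Pi_{l-1}x$ and use that $\nabla q$ is $4$-Lipschitz:
$$\cos\theta\;G\le\sqrt2\,\mathcal N+\sqrt2\,\omega_1G+C\omega(\mathcal N+G),\qquad b\le\sin\theta\;G+C\omega(\mathcal N+G).$$
For $C_0$ large enough, these inequalities give
$$\mathcal N\ge\tfrac15\cos\theta\;G,\qquad b\le C\theta\,\mathcal N.\tag{12}$$

**Step 3 (the diffeomorphism).** Define $W_s=-e\,\nabla f_s/\|\nabla f_s\|^2$, with $W_s=0$ where $G=0$. This field is smooth. We have $\|\nabla^2f_s\|\le C/\omega$, $\|D^3f_s\|\le C/(\omega t)$ and $t\le C\omega\mathcal N$. Therefore
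$$\big\|D^j\big(\nabla f_s/\|\nabla f_s\|^2\big)\big\|\le C\mathcal N^{-1}t^{-j}\qquad(0\le j\le2).$$
With (11) and (12), we get $\|DW_s\|\le C\theta$ and $\|D^2W_s\|\le C/t_{\min}$ everywhere.

Let $\Xi_s$ be the flow of $W_s$. Then $\frac d{ds}f_s(\Xi_s)=e+\langle\nabla f_s,W_s\rangle=0$, so $f_1\circ\Xi_1=f_0$. Take $\Phi_0=\Xi_1^{-1}$. The bounds follow from Grönwall's inequality, applied to the flow and to its inverse. ∎

### C.3 Lengthening the chain

We now replace each coupling $(x_i-x_i')^2$ by a chain of $3w$ coordinates. For $Y\in\mathbb R^{3w}$, let
$$\mathcal D(Y)=w^2\sum_j(Y_{j+1}-Y_j)^2.$$
Let $a$ and $a'$ be the unit vectors proportional to the indicators of the first $w$ and the last $w$ coordinates. Write $Y=xa+x'a'+y$, with $y\perp a,a'$. The discrete Poincaré inequality gives
$$(x-x')^2\le C\,\mathcal D(Y),\qquad\|Y\|^2\le C\big(\mathcal D(Y)+x^2\big).\tag{13}$$

Since $\mathcal D$ vanishes on constants, minimizing over $y$ gives
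$$\mathcal D(Y)=c_w(x-x')^2+\mathcal D\big(y-T(x,x')\big)$$
for a linear map $T$ and a constant $c_w$. The ramp $Y_j=jw^{-3/2}$ shows that $c_w\le3/4$. Then (13) shows that $c_w\ge1/C$ and $\|T\|\le C$.

On $N$ blocks $Y^1,\dots,Y^N$, with coordinates $(\zeta,y)$, define
$$g=q(x)+\frac1{2\omega c_w}\sum_{i=1}^N\mathcal D(Y^i),\qquad f=g+e(\zeta),\qquad\Phi(\zeta,y)=\big(\Phi_0(\zeta),\;y+T(\Phi_0(\zeta)-\zeta)\big),$$
where $T$ acts block by block. By Lemma C.2, $f=g\circ\Phi$.

By (13), $g$ is a $\mu$-strongly convex quadratic with $\mu=\mu_0/C$. The function $f$ is $L$-smooth with $L=Cw^2/\omega$. This proves (i).

We have $f^*=0$ and $f(0)=q(0)\le N/2$, so $R/t_{\min}\le C/(\omega\mu_0)\le C_\theta K$. Together with Lemma C.2, this proves (ii).

### C.4 Counting the oracle calls

For $1\le i\le N/2$ and $0\le j\le w$, let $\mathcal V_{i,j}$ be the subspace in which the blocks after $i$ vanish and block $i$ is supported on its first $w+j$ coordinates. List these subspaces in increasing order as $\mathcal V_0\subset\mathcal V_1\subset\cdots$. There are more than $Nw/2$ of them.

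At a point of $\mathcal V_{i,j}$, we have $x\in E_{N/2}$. By (10) and Lemma C.2,
$$f\ge q/2\ge N/128\ge f(0)/64.$$
Also $G^2\ge2\mu_0q\ge\mu_0N/32$, so all active scales are at least $t_{\min}$.

At such a point, the variables $x_l$ for $l>i$ and $x_l'$ for $l\ge i$ are zero. The coordinates of $P_t$ after the $i$-th vanish in a neighborhood. The other coordinates of $P_t$ are even in each of these variables. Since $q(x)+e=\sum_t\pi_t\,q(P_t)$ depends only on the $P_t$, its gradient lies in $\mathcal V_{i,0}$. The gradient of $\mathcal D$ extends a support by at most one coordinate. Hence
$$\nabla f(\mathcal V_k)\subset\mathcal V_{k+1}.$$
After $k\le Nw/2$ calls, a span method is therefore still in $\mathcal V_k$. As $Nw/2\ge\sqrt\kappa\,K^{p-1/2}$, this proves (iii) for span methods.

For a deterministic method, we use the usual resisting oracle [3]. For a linear isometry $U$ into a space of large dimension, consider
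$$f_U(v)=f(U^\top v)+\tfrac12\|v-UU^\top v\|^2.$$
This function has the same structure and constants as $f$, with $\Phi$ extended by the identity. Choose $U$ on $\mathcal V_0$ arbitrarily. After query $v_k$, for $k\ge0$, extend $U$ from $\mathcal V_k$ to $\mathcal V_{k+1}$ by directions orthogonal to all queries so far. Treat the output as a last query, and complete $U$ in the same way.

Then $U^\top v_k\in\mathcal V_k$, and the answer to $v_k$ depends only on the restriction of $U$ to $\mathcal V_{k+1}$. All answers are thus consistent with $f_U$, and the output has value at least $f_U(0)/64$. ∎
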